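# The Time–Signal Trade-off for Uncovering Specific-Shape Graph Anomalies in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Network anomalies often have a known shape, but matching that shape exactly is NP-hard. We ask how much extra signal an efficient method needs in order to compete with unlimited computation. In our model, one copy of an $s$-vertex query in an $n$-node network has a mean shift of known strength in unit Gaussian noise.

Suppose that the $h$-vertex subgraphs of the query have efficiently computable separators of size $O(h^\beta)$, where $\beta<1$. We give an algorithm that reaches the minimax precision of **every** network, up to any fixed tolerance, with extra signal $\sqrt{\varepsilon\ln n}+O(\sqrt{\ln 2s})$. Its running time is $n^{O(\varepsilon^{-\beta/(1-\beta)})}(2s)^{O(\varepsilon^{-1/(1-\beta)})}$, which is polynomial for fixed $\varepsilon$.

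Under the randomized Exponential Time Hypothesis, the power $\beta/(1-\beta)$ is optimal for every hereditary class with separator exponent $\beta$, when query vertices may carry lists of admissible nodes. Under the same hypothesis and without lists, the optimal exponent of $n$ for planar shapes is $\Theta(1/\varepsilon)$, while clique shapes need extra signal $\Omega(\sqrt{\ln n})$ in polynomial time.

## Introduction

Attacks, contamination plumes and outbreaks leave traces of characteristic shapes in a network. Wu et al. (2019) describe such a shape by a query graph $Q$, and search a network $G$ by solving

$$\min_{\mathbf x\in\mathbb R^n}\varphi(\mathbf x)\qquad s.t.\quad supp(\mathbf x)\in\mathcal M. \tag{1}$$

Here $\varphi$ is a cost function and $\mathcal M$ is the family of node sets of copies of $Q$. Their Query-map algorithm calls an exact weighted subgraph matching oracle. That problem is NP-hard for paths and W[1]-hard for grids (Chen, Grohe, and Lin 2017), and they leave best-effort matching to future work.

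The purpose of solving (1), however, is to find anomalous nodes, and their experiments measure this by precision. We therefore ask: **for which shapes can the best possible precision be reached efficiently, and at what price?**

Let $n=|V_G|\ge2$ and $s=|V_Q|$. Each query vertex $u$ has a list $\mathrm{List}(u)\subseteq V_G$. An *embedding* is an injective map $\psi:V_Q\to V_G$ that sends edges to edges and satisfies $\psi(u)\in\mathrm{List}(u)$. The family $\mathcal M$ consists of the images of embeddings and is assumed nonempty. An instance is *plain* if every list is $V_G$, as in Wu et al. (2019). Lists also cover typed queries (Gupta et al. 2014).

We observe

$$\mathbf w=\sigma\mathbf 1_{S^*}+\mathbf z,\qquad S^*\in\mathcal M,\quad \mathbf z\sim N(0,I_n), \tag{2}$$

where $\sigma$ is known and $S^*$ is unknown. An estimator returns a set $U$ of at most $s$ nodes, which need not be a copy of $Q$. Its *precision* is $|U\cap S^*|/s$. Returning the $s$ largest attributes succeeds at strength about $\sqrt{2\ln n}$, so the shape prior matters below that level.

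**Related work.** Structured pursuit methods cover connected supports (Hegde, Indyk, and Schmidt 2015; Chen and Zhou 2016), trees (Wu et al. 2017), and general shapes given an oracle (Wu et al. 2019). They bound estimation error, without comparing it to the best precision possible on the given network.

Statistical limits for structured anomalies were studied by Addario-Berry et al. (2010), Arias-Castro, Candès, and Durand (2011), and Krishnamurthy (2016). Closest to our benchmark, Lee et al. (2025) locate minimax partial-recovery thresholds for arbitrary set families in Bernoulli noise, up to constant factors.

On the computational side, Choi, Patil, and Rinaldo (2026) give conditional gaps for testing patterns planted in Gaussian edge weights. Blanc et al. (2025) derive time–sample trade-offs for PAC learning from worst-case assumptions by guessing the data. Our lower bound uses a Gaussian version of that idea, together with Marx's (2010) method of routing a formula through a graph.

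Table 1: Comparison with the closest work.

| Work | Supports | Guarantee | Computation |
|---|---|---|---|
| Hegde et al. 2015; Chen and Zhou 2016 | Connected | Estimation error | Approximate projections |
| Wu et al. 2019 | Any shape | Estimation error | Exact matching oracle |
| Lee et al. 2025 | Any family | Minimax thresholds | Unrestricted |
| This paper | Shapes with $O(h^\beta)$ separators | Minimax precision, given extra signal | Polynomial time, with conditional lower bounds |

The main contributions are as follows.

- **An efficient algorithm that competes with every estimator.** It covers trees, planar shapes and shapes excluding a fixed minor, with no assumption on the network (Theorem 1). For $s=n^{o(1)}$, its extra signal is an arbitrarily small fraction of $\sqrt{2\ln n}$.
- **A statistical–computational gap from a worst-case assumption.** For queries with lists, we bound the signal that any fast algorithm needs in terms of the congestion of the shape (Theorem 2).
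- **A classification of shapes.** For queries with lists, the two bounds determine the trade-off exponent of every hereditary class (Theorem 3). For planar shapes and cliques, the lower bounds also hold on plain instances (Corollary 3.1).

## Piecewise scanning algorithm (Piece-scan)

The algorithm has three stages:

1. Cut $Q$ into small parts with much smaller boundaries.
2. For each placement of a part's boundary, use one copy of the data to propose a completion.
3. Use a weak, independent copy of the data to confirm nodes in the proposals.

Confirmation pays only for the number of proposals. This number depends on the boundaries and is far below the number of possible matches.

For $0\le\beta<1$, call a class *$\beta$-separable* if the following holds for some constant $c$. In each $h$-vertex induced subgraph of a member, one can find in polynomial time a separation $(A,B)$ with
$$|A\cap B|\le ch^\beta,\qquad |A\setminus B|,\ |B\setminus A|\le 2h/3.$$
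Here a *separation* covers the vertices and has no edge between $A\setminus B$ and $B\setminus A$.

Fix a tolerance $\delta\in(0,1)$ and put $\eta=\delta/13$. Given a part size $r$, Lemma 4 partitions $V_Q$ into a set $X$ and parts $P_1,\dots,P_m$. The neighborhood $N(P_i)$ of each part lies in $X$, and

$$|P_i|\le r,\qquad b:=\max_i|N(P_i)|=O(r^\beta),\qquad m\le 6s/r,\qquad |X|\le2\eta s. \tag{3}$$

We first raise $r$ to the constant $r_0$ of that lemma if necessary. If then $s\le r$, we reset $r=s$ and use the single part $V_Q$, so that $b=0$. Set

$$J=\Big\lceil \frac{(es)^r}{\eta}\Big\rceil,\qquad K=mJn^b,\qquad k=\lceil\eta r\rceil,\qquad \nu^2=\frac{8\ln(2^rK/\eta)}{\eta^2r}.$$

For $\sigma>\nu$, let $\tau=\sqrt{\sigma^2-\nu^2}$.

> **Algorithm 1: Piece-scan**
>
> 1. Compute $X,P_1,\dots,P_m$.
> 2. Draw $\mathbf g\sim N(0,I_n)$. Set $\mathbf y=(\tau\mathbf w+\nu\mathbf g)/\sigma$ and $\tilde{\mathbf y}=(\nu\mathbf w-\tau\mathbf g)/\sigma$.
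> 3. Draw $J$ independent uniform colorings $\chi:V_G\to V_Q$.
> 4. For each part $P$, coloring $\chi$ and map $\rho:N(P)\to V_G$, find a feasible $\psi:P\to V_G$ minimizing $\varphi(\psi(P))$. If one exists, record $\psi(P)$ as a *candidate*.
> 5. Set $L=\{v:\tilde y_v\ge\nu/2\}$ and $U=\emptyset$.
> 6. While $|U|+k\le s$ and some candidate has at least $k$ nodes in $L\setminus U$, add $k$ of these nodes to $U$.
> 7. Return $U$.

Step 2 produces independent observations of the form (2), with strengths $\tau$ and $\nu$. The cost in Step 4 is

$$\varphi(S)=\sum_{v\in S}(\tau-y_v)_+. \tag{4}$$

A map $\psi$ is *feasible* if $\psi(u)\in\mathrm{List}(u)$ and $\chi(\psi(u))=u$ for all $u\in P$, and $\psi\cup\rho$ preserves every edge with an end in $P$. The colors force injectivity, as in color-coding (Alon, Yuster, and Zwick 1995). Step 4 is therefore dynamic programming on a tree decomposition of $Q[P]$. Ties are broken by a fixed rule that sees $\chi$ only through the classes $\chi^{-1}(u)$, $u\in P$.

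## Theoretical Analysis

We first define the benchmark, then give the upper bound, the lower bound and the resulting classification. Proofs are in the Appendix. Algorithms are randomized and read the attributes digit by digit.

**Definition 1.** *Minimax precision and overhead.* For a nonempty family $\mathcal F$ of $s$-sets, let
$$p^*(\mathcal F,\mu)=\sup_U\ \min_{S\in\mathcal F}\ \frac1s\,\mathbb E\,|U(\mu\mathbf 1_S+\mathbf z)\cap S|.$$
The supremum is over all randomized estimators with $|U|\le s$, regardless of running time. An algorithm has *overhead* $\Delta$ if, for every instance, every $S^*\in\mathcal M$ and every $\sigma\ge\Delta$, its expected precision is at least $p^*(\mathcal M,\sigma-\Delta)-\delta$.

The value $p^*$ cannot decrease when $\mathcal F$ shrinks. It also cannot decrease when $\mu$ grows, because an estimator can add noise.

**Theorem 1. *Piece-scan Precision and Time Complexity.*** *Fix a $\beta$-separable class and a tolerance $\delta$. For every integer $r\ge1$, on all networks and with any lists, Piece-scan runs in time $n^{O(r^\beta)}(2s)^{O(r)}$ and has overhead*
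$$O\Big(\sqrt{r^{\beta-1}\ln n+\ln 2s}\Big).$$
*In particular, for $0<\varepsilon\le1$ it achieves overhead $\sqrt{\varepsilon\ln n}+O(\sqrt{\ln2s})$ in time*
$$n^{O(\varepsilon^{-\beta/(1-\beta)})}\,(2s)^{O(\varepsilon^{-1/(1-\beta)})}.$$
*The constants depend only on the class and on $\delta$.*

The lower bounds assume the randomized Exponential Time Hypothesis (rETH): for some $\gamma>0$, no randomized algorithm decides $N$-variable 3-SAT in time $O(2^{\gamma N})$.

**Definition 2.** *Congestion.* A routing of a connected graph $Q$ assigns to each ordered vertex pair a distribution on paths joining that pair. Draw a uniform pair and then its path. The congestion $\kappa(Q)$ is the minimum, over routings, of $s\cdot\max_x\Pr[x\text{ lies on the path}]$.

Always $\kappa(Q)\ge1$. The minimum is a linear program, so some optimal routing has rational probabilities.

**Theorem 2. *Signal Needed by Fast Algorithms.*** *Assume rETH. There is an absolute constant $c_1>0$ with the following property. Fix a connected shape $Q$, put $\kappa=\kappa(Q)$, and let $0<\alpha\le1$ and $2\le t\le c_1s/\kappa$. Let $\sigma(n)$ be efficiently computable, with*
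$$\sigma(n)^2\le c_1\frac{\alpha}{\kappa}\ln n.$$
*Then no $O(n^t)$-time algorithm has expected precision at least $\alpha$, at strength $\sigma(n)$, on all sufficiently large instances of $Q$ with lists and $|\mathcal M|=1$.*

On these instances $p^*=1$ even with no signal, so the obstacle is purely computational. The network is part of the input, and any preprocessing counts toward the time.

Now let $\mathcal C$ be a *hereditary* class, meaning one closed under induced subgraphs. Its separator exponent can be defined through treewidth:
$$\beta(\mathcal C)=\inf\{\beta\ge0:\ \mathrm{tw}(Q)=O(|V_Q|^\beta)\text{ on }\mathcal C\}.$$
Let $t_{\mathcal C}(\varepsilon)$ be the infimum of the numbers $t\ge2$ for which some algorithm for shapes in $\mathcal C$ has time $f(s)n^t$ and overhead $\sqrt{\varepsilon\ln n}+f(s)$, for some function $f$. If there is no such $t$, the value is $\infty$.

**Theorem 3. *Trade-off Exponent of a Shape Class.*** *Assume rETH and fix $\delta\in(0,1)$. For queries with lists and every hereditary class $\mathcal C$,*
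$$\limsup_{\varepsilon\to0}\frac{\ln t_{\mathcal C}(\varepsilon)}{\ln(1/\varepsilon)}=\frac{\beta(\mathcal C)}{1-\beta(\mathcal C)},$$
*where the right side is $\infty$ if $\beta(\mathcal C)=1$.*

In this setting, the exponent of $n$ can be polynomial in $1/\varepsilon$ exactly when the class has strongly sublinear separators. By Theorem 1, the dependence on $s$ is then polynomial for each fixed $\varepsilon$.

## Application to Well-known Shapes

**Stars, star-chains and trees.** Classes of bounded treewidth are $0$-separable. Taking $r=\lceil\ln n/\ln2s\rceil$ gives time $n^{O(1)}$ and overhead $O(\sqrt{\ln2s})$, for queries of any size.

The clipping in (4) matters already for trees. Let $Q$ be a path on $j\ge3$ vertices with $j$ leaves attached to one end. Let $G$ be the disjoint union of $Q$ and the same path with $n-3j$ leaves. The least-squares version of (1) maximizes $\sum_{v\in S}w_v^2$. If the anomaly is the first component, its precision tends to zero as $n\to\infty$, for every fixed $\sigma$. Simply comparing the two paths gives precision close to $1/2$ or better at a large constant strength, wherever the anomaly lies.

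**Planar shapes and cliques.** Planar graphs and classes excluding a fixed minor are $\frac12$-separable (Lipton and Tarjan 1979; Alon, Seymour, and Thomas 1990). Piece-scan therefore takes time $n^{O(1/\varepsilon)}(2s)^{O(1/\varepsilon^2)}$ on them. The following lower bounds need no lists.

**Corollary 3.1. *Plain Queries.*** *Assume rETH, fix $\delta\in(0,1)$, and consider only plain instances.*

*(a) For the class of planar shapes, $t(\varepsilon)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$.*

*(b) For the class of cliques, $t(\varepsilon)=\infty$ whenever $\varepsilon<c_1(1-\delta)/2$.*

On worst-case networks, then, a clique prior saves a polynomial-time method at most a constant factor in signal over ignoring the network.

## Conclusion

In the Gaussian model with known strength, strongly sublinear separators allow a shape prior to be used almost optimally without matching the whole shape. Under rETH, the separator exponent determines the trade-off exponent for queries with lists.

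We have not proved the general lower bound for plain queries. We also leave open whether the $\sqrt{\ln 2s}$ term is necessary, and which classes with $\beta(\mathcal C)=1$ have $t_{\mathcal C}(\varepsilon)<\infty$ for every $\varepsilon$.

## Appendix

### A1. Proof of Theorem 1

We need two lemmas. The first is a version of Frederickson's (1987) $r$-division.

**Lemma 4.** *Fix a $\beta$-separable class and $\eta\in(0,1)$. There is $r_0$ such that, whenever $r_0\le r<s$, a partition satisfying (3) and $N(P_i)\subseteq X$ can be found in polynomial time.*

*Proof.* Start with the single region $V_Q$. Whenever a region $R$ has more than $r$ vertices, replace it by the two sides $A,B$ of its separation. For large $r_0$, both sides have size between $|R|/3$ and $3|R|/4$. The final regions $R_i$ therefore have sizes in $(r/3,r]$, and every edge lies inside one of them.

Each split satisfies $|A|+|B|\le|R|(1+c|R|^{\beta-1})$. The sizes of the ancestors of a final region exceed $r$ and grow by factors of at least $4/3$. Hence, for a constant $C$,
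$$\sum_i|R_i|\le s\prod_{j\ge0}\Big(1+c\big(r(4/3)^j\big)^{\beta-1}\Big)\le s(1+Cr^{\beta-1}).$$
Choose $r_0$ so that also $2Cr_0^{\beta-1}\le\eta$. The sum is then at most $2s$, so there are at most $6s/r$ regions.

Let $X_0$ consist of the vertices in two or more final regions. Then
$$|X_0|\le\sum_i|R_i\cap X_0|\le2\Big(\sum_i|R_i|-s\Big)\le2Cr^{\beta-1}s\le\eta s.$$
At most $\eta s/r$ regions have $|R_i\cap X_0|>2Cr^\beta/\eta$. Let $X$ be the union of these regions and $X_0$. The parts are the nonempty sets $R_i\setminus X_0$ from the other regions. The neighborhood of such a part lies in $R_i\cap X_0$. ∎

The second lemma says that minimizing (4) is nearly minimax on every family. Its proof uses the law of the minimizer as a hard prior for all competing estimators. It combines an entropy bound on selection bias (Russo and Zou 2016) with posterior resampling, as in the proof of the spread lemma by Mossel et al. (2022).

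**Lemma 5.** *Let $\mathcal F$ be a family of $s$-sets, $S^*\in\mathcal F$, $\mu\ge0$ and $a=\tau-\mu\ge4$. Let $\mathbf y=\tau\mathbf 1_{S^*}+\mathbf z$. If a random set $\hat S\in\mathcal F$ always satisfies $\varphi(\hat S)\le\varphi(S^*)+s/50$, then*
$$\tfrac1s\,\mathbb E|\hat S\cap S^*|\ge p^*(\mathcal F,\mu)-\sqrt{2/a}.$$

*Proof.* Write $z(B)=\sum_{v\in B}z_v$, and let $H$ and $I$ denote entropy and mutual information in nats. Put $c_0=0.42$. Since $\mathbb E(z_v)_+<0.4$, we have $\mathbb E\varphi(\hat S)\le c_0s$.

Let $R=\hat S\cap S^*$ and $T=\hat S\setminus S^*$. With fresh noise $\mathbf z'$, put $\mathbf y'=\mu\mathbf 1_T+\mathbf z'$. Using fresh randomness, draw $T'$ from the conditional law of $T$ given $(R,\mathbf y')$. We bound the entropy of $A=T\cap T'$ from both sides.

*Lower bound.* Let $q$ be the probability mass function of $A$. Pointwise,
$$q(A)\,e^{\tau z(A)-\tau^2|A|/2}\le\sum_Bq(B)\,e^{\tau z(B)-\tau^2|B|/2}.$$
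The right side has mean one. Jensen's inequality gives $H(A)\ge\tau\,\mathbb Ez(A)-\tau^2\mathbb E|A|/2$. Since $A\subseteq\hat S\setminus S^*$, we have $z(A)=y(A)\ge\tau|A|-\varphi(\hat S)$. Therefore
$$H(A)\ge\tfrac12\tau^2\,\mathbb E|A|-c_0\tau s. \tag{5}$$

*Upper bound.* Condition on $R$, and let $\pi$ be the common conditional law of $T$ and $T'$. Put
$$\Lambda_B=e^{\mu y'(B)-\mu^2|B|/2},\qquad Z=\sum_B\pi(B)\Lambda_B.$$
With respect to counting measure on the sets and standard Gaussian measure on $\mathbf y'$, the triple $(T,T',\mathbf y')$ has density $\pi(T)\pi(T')\Lambda_T\Lambda_{T'}/Z$. Compare this with the probability density $\pi(T)\pi(T')\Lambda_{T\cup T'}$, under which $T$ and $T'$ are independent.

Since $\Lambda_T\Lambda_{T'}=\Lambda_{T\cup T'}\Lambda_A$, data processing for relative entropy gives, after averaging over $R$,
$$I(T;T'\mid R)\le\mathbb E\ln\Lambda_A-\mathbb E\ln Z.$$
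The term $\mathbb E\ln Z$ is an average of relative entropies, so it is nonnegative. Also,
$$\ln\Lambda_A=\tfrac12\mu^2|A|+\mu z'(A)\le\tfrac12\mu^2|A|+\mu\sum_{v\in T}(z'_v)_+,$$
and $\mathbf z'$ is independent of $T$. Thus $I(T;T'\mid R)\le\frac12\mu^2\mathbb E|A|+c_0\mu s$.

The chain rule gives
$$H(A)\le I(T;T'\mid R)+H(R)+H(A\mid T,R)+H(A\mid T',R).$$
Each of the last three terms is at most $s\ln2$, because $R\subseteq S^*$, $A\subseteq T$ and $A\subseteq T'$. Combining this with (5), and using $\tau^2-\mu^2=a(\tau+\mu)\ge a^2$, we obtain
$$\frac{\mathbb E|A|}{s}\le\frac{2c_0}{a}+\frac{6\ln2}{a^2}\le\frac2a. \tag{6}$$

*Comparison with any estimator.* Run an arbitrary estimator $U$ on $\mu\mathbf 1_{\hat S}+\mathbf z'=\mathbf y'+\mu\mathbf 1_R$. Let $m_v=\Pr[v\in T\mid R,\mathbf y']$, so that $\mathbb E\sum_vm_v^2=\mathbb E|A|$. Given $(R,\mathbf y')$, the set $U$ is independent of $T$. By Cauchy–Schwarz and (6),
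$$\mathbb E|U\cap T|=\mathbb E\sum_{v\in U}m_v\le\sqrt{s\,\mathbb E|A|}\le s\sqrt{2/a}.$$
The worst-case expected overlap of $U$ is at most its average under the prior $\hat S$. That average is at most $\mathbb E|R|+s\sqrt{2/a}$. Taking the supremum over $U$ proves the lemma. ∎

We now prove Theorem 1.

*Proof.* Put $\Delta=\nu+2/\eta^2$, $\mu=\sigma-\Delta\ge0$ and $p^*=p^*(\mathcal M,\mu)$. Then $\tau\ge\sigma-\nu=\mu+2/\eta^2$. The definitions give
$$\nu^2=O\big((b/r)\ln n+\ln2s\big),$$
so $\Delta$ has the claimed size. This includes the single-part case, where $b=0$. Fix an embedding $\psi^*$ with image $S^*$.

*An ideal coloring.* Let $\chi^\circ$ equal $(\psi^*)^{-1}$ on $S^*$ and be independently uniform elsewhere. Let $C_P^\circ$ be the result of Step 4 for $P$, $\chi^\circ$ and $\rho=\psi^*|_{N(P)}$. It exists because $\psi^*|_P$ is feasible.

Any choice of feasible maps for the parts combines with $\psi^*|_X$ into an embedding of $Q$. Indeed, the colors ensure injectivity, and no edge joins two parts. Let $\mathcal F\subseteq\mathcal M$ be the family of images obtained in this way. It contains $S^*$. Since $\varphi$ is additive, the set $\psi^*(X)\cup\bigcup_PC_P^\circ$ minimizes $\varphi$ over $\mathcal F$.

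Apply Lemma 5 conditionally on $\chi^\circ$, and use $p^*(\mathcal F,\mu)\ge p^*$. This gives
$$|X|+\sum_P\mathbb E|C^\circ_P\cap S^*|\ge(p^*-\eta)s. \tag{7}$$

*The actual colorings.* Call $\chi$ *good for $P$* if $\chi(\psi^*(u))=u$ for all $u\in P$, and no other node of $S^*$ has a color in $P$. This has probability
$$s^{-|P|}(1-|P|/s)^{s-|P|}\ge(es)^{-r}.$$
So one of the $J$ colorings is good for $P$ with probability at least $1-e^{-1/\eta}\ge1-\eta$.

Let $C_P$ be the candidate from the first good coloring and $\rho=\psi^*|_{N(P)}$. Set $C_P=\emptyset$ if there is no good coloring. Under a good coloring, the classes of the colors in $P$ have exactly the same joint law as under $\chi^\circ$. Both are independent of $\mathbf y$. Hence
$$\mathbb E|C_P\cap S^*|\ge(1-\eta)\,\mathbb E|C_P^\circ\cap S^*|.$$
Moreover $C_P\cap S^*\subseteq\psi^*(P)$, so these intersections are disjoint. By (3) and (7), their union $W$ satisfies
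$$\mathbb E|W|\ge(p^*-4\eta)s. \tag{8}$$

*Confirmation.* There are at most $K$ candidates, each of size at most $r$, and they are independent of $\tilde{\mathbf y}$. The set $L$ misclassifies nodes independently, each with probability at most $p=e^{-\nu^2/8}\le2^{-1/\eta^2}\le\eta$. In particular, $\mathbb E|S^*\setminus L|\le\eta s$.

Let $\mathcal E$ be the event that every candidate has fewer than $\eta k$ nodes in $L\setminus S^*$. A union bound gives
$$\Pr[\mathcal E^c]\le K2^rp^{\eta k}\le K2^rp^{\eta^2r}=\eta.$$
On $\mathcal E$, each batch added in Step 6 has at most an $\eta$ fraction of false nodes, so $|U\setminus S^*|\le\eta s$.

If the loop stops because of the size limit, then $|U|\ge s-(k-1)\ge(1-\eta)s$. On $\mathcal E$ this gives $|U\cap S^*|\ge(1-2\eta)s$. Otherwise every $C_P$ has at most $k-1$ nodes in $L\setminus U$, and $m(k-1)\le6\eta s$. In both cases, on $\mathcal E$,
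$$|U\cap S^*|\ge|W|-|S^*\setminus L|-6\eta s.$$
Together with (8), this gives expected precision at least $p^*-12\eta$.

*Arithmetic and time.* Rounding each node cost to within $1/100$ is covered by the slack in Lemma 5. With $O(\log(n/\eta))$ fractional digits, all comparisons in Step 5 are correct except with probability $\eta$. The total loss is therefore at most $13\eta=\delta$.

A graph whose subgraphs all have balanced separations of order at most $j$ has treewidth $O(j)$ (Dvořák and Norin 2019). Thus $\mathrm{tw}(Q[P])=O(r^\beta)$. An optimal decomposition can be found by trying the at most $r!\le s^r$ elimination orders. Each of the at most $K$ dynamic programs takes time $n^{O(r^\beta)}$, which proves the time bound. The final assertion follows by taking $r$ to be a sufficiently large multiple of $\varepsilon^{-1/(1-\beta)}$. ∎

### A2. Proof of Theorem 2

*Proof.* Under rETH, 3-SAT requires exponential time even on formulas with at most one solution (Calabro et al. 2008). Apply the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), which creates no new solutions. We obtain constants $\gamma>0$ and $d\ge1$ for which no randomized $O(2^{\gamma N})$-time algorithm solves the following problem with probability $1/2$:

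> Given a uniquely satisfiable 3-CNF with $N$ variables, each occurring in at most $d$ clauses, find its solution.

Put $c_1=\gamma/(6(d+2))$, and suppose that the algorithm excluded by the theorem exists. We describe one round that fixes a constant fraction of the variables. Constants below may depend on $Q$, $\alpha$ and the algorithm, and $N$ exceeds a large constant $N_0$.

*Building the network.* Give every variable and clause an independent uniform *home* in $V_Q$. For each occurrence of a variable in a clause, join their homes by a path drawn from an optimal routing. The *bag* $B_u$ consists of the variables whose home is $u$ or one of whose paths visits $u$. Then
$$\mathbb E|B_u|\le N/s+d\kappa N/s\le(d+1)\kappa N/s.$$
Membership events for variables that share no clause are independent, so $|B_u|$ has variance $O(N)$. By Chebyshev's inequality, both of the following hold with probability at least $1/2$:

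- Every bag has size at most $\ell=\lfloor(d+2)\kappa N/s\rfloor$.
- Every vertex is the home of at least $N/(2s)$ variables.

Abort if either condition fails.

Let $\mathrm{List}(u)$ have one node for each assignment of $B_u$ that satisfies the clauses with home $u$. Different lists are disjoint. For $uu'\in E_Q$, join two nodes of the corresponding lists when they agree on $B_u\cap B_{u'}$. Pad with isolated nodes to reach $n=s2^\ell$.

The vertices whose bags contain a given variable form a connected subgraph. Embeddings therefore correspond bijectively to satisfying assignments, and $\mathcal M=\{S^*\}$.

*Replacing the signal by noise.* We cannot sample (2), since we do not know $S^*$. Instead, we run the algorithm on pure noise, whose digits can be generated on demand (Karney 2016).

Let $\mathcal E$ be the event $|U\cap S^*|\ge\alpha s/2$. Under (2) it has probability at least $\alpha/2$. The likelihood ratio of (2) to pure noise has second moment $e^{s\sigma^2}$ under pure noise. By Cauchy–Schwarz,
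$$\Pr\nolimits_{\rm noise}[\mathcal E]\ge\frac{\alpha^2}{4}e^{-s\sigma^2}=\Omega\big(2^{-c_1\alpha(d+2)N}\big). \tag{9}$$

Choose a uniformly random subset of $U$. With constant probability it equals $U\cap S^*$. From each chosen node in $\mathrm{List}(u)$, read the values of the variables with home $u$. If $\mathcal E$ holds and the guess is right, this correctly fixes at least $\alpha N/4$ variables. Abort if fewer than $\alpha N/4$ variables were assigned, and otherwise substitute their values.

*Repeating the round.* After a successful round, the formula is still uniquely satisfiable and has the same occurrence bound. Build a new, smaller network and continue. Once at most $N_0$ variables remain, use exhaustive search and verify the full assignment.

There are $O(\log N)$ rounds, and their numbers of variables sum to at most $4N/\alpha$. By (9), all rounds succeed with probability at least $N^{-O(1)}2^{-4c_1(d+2)N}$.

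Since $2\le t\le c_1s/\kappa$, a whole attempt takes time $N^{O(1)}2^{c_1(d+2)N}$, including construction of the networks. Independent attempts thus find the solution with probability at least $1/2$ in time
$$N^{O(1)}2^{5c_1(d+2)N}=O(2^{\gamma N}),$$
a contradiction. ∎

### A3. Proof of Theorem 3

We use the flow–cut theorem for vertex capacities (Leighton and Rao 1999; Feige, Hajiaghayi, and Lee 2008; see Marx 2010, Section 3). In our notation, it says that a connected graph $\Gamma$ on $h\ge2$ vertices has a separation with nonempty sides such that
$$|A\cap B|\le O(\log h)\,\frac{|A|\,|B|}{h\,\kappa(\Gamma)}. \tag{10}$$

**Lemma 6.** *If $\mathcal C$ is hereditary and $0<\theta<\beta(\mathcal C)$, then $\mathcal C$ contains arbitrarily large connected graphs $Q$ with $\kappa(Q)\le|V_Q|^{1-\theta}$.*

*Proof.* Suppose not. By (10), every sufficiently large $h$-vertex member has a separation with
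$$1\le|A|\le|B|,\qquad |A\cap B|=O(h^{\theta-1}\log h)\,|A|.$$
For disconnected members this is immediate.

Given a large $h$-vertex member, repeatedly find such a separation in the remaining graph and delete $A$, until at most $h/2$ vertices remain. The deleted sets are disjoint. Hence the union of the sets $A\cap B$ has size $O(h^\theta\log h)$.

After removing this union from the original graph, each component lies in the remainder or in some $A\setminus B$. It therefore has at most $h/2$ vertices. Recursing on the components gives treewidth $O(h^\theta\log h)$, contradicting $\theta<\beta(\mathcal C)$. ∎

We now prove Theorem 3.

*Proof.* Write $\beta=\beta(\mathcal C)$. Treewidth has a polynomial-time logarithmic approximation (Feige, Hajiaghayi, and Lee 2008). So $\mathcal C$ is $\theta$-separable for each $\theta\in(\beta,1)$. Theorem 1 gives $t_{\mathcal C}(\varepsilon)=O(\varepsilon^{-\theta/(1-\theta)})$, and letting $\theta\downarrow\beta$ proves the upper bound.

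The lower bound is trivial if $\beta=0$. Otherwise fix $\theta\in(0,\beta)$, and take a large $s$-vertex graph from Lemma 6. Put
$$\alpha=1-\delta,\qquad \varepsilon_s=\tfrac12c_1\alpha s^{\theta-1}.$$
For this fixed shape and large $n$, choose an efficiently computable $\sigma(n)$ with
$$\sqrt{\varepsilon_s\ln n}+f(s)\le\sigma(n)\le\sqrt{2\varepsilon_s\ln n}.$$
An algorithm with the required overhead has expected precision at least $\alpha$ at this strength whenever $|\mathcal M|=1$. Theorem 2 therefore gives $t_{\mathcal C}(\varepsilon_s)\ge c_1s^\theta$. Letting $s\to\infty$ shows that the limit superior is at least $\theta/(1-\theta)$. Finally let $\theta\uparrow\beta$. ∎

### A4. Proof of Corollary 3.1

*Proof of (a).* The upper bound is Theorem 1. For the lower bound, let $\Gamma$ be the $q\times q$ grid. Routing along the source's row and then the target's column shows that $\kappa(\Gamma)\le2q$. We remove the lists by fixing a frame, in the spirit of Chen, Grohe, and Lin (2017).

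Let $Q$ be the $(q+2)\times(q+2)$ grid with interior $\Gamma$, with a triangle attached at each corner through two new vertices. This graph is planar. Take a network built for $\Gamma$ in A2, and add one node for each of the $4q+12$ vertices of $Q$ outside $\Gamma$. Join the new nodes as in $Q$. When such a vertex is adjacent to $u\in V_\Gamma$, join its node to all of $\mathrm{List}(u)$. Then forget the lists.

Apart from isolated padding, the network has a natural homomorphism $\pi$ to $Q$, and it contains exactly four triangles. Any embedding $\psi$ of $Q$ maps the four triangles of $Q$ onto these. By their degrees, corners go to corners.

The map $\pi\circ\psi$ does not increase distances and permutes the corners. The sum of the distances between corners is unchanged, so each of these distances is preserved. After composing $\psi$ with a symmetry of $Q$, we may assume that all four corners are fixed.

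Grid vertices go to grid vertices, since the other triangle nodes are already used. Every grid vertex lies on a shortest path between each pair of opposite corners. Its four corner distances are therefore preserved, and they determine it. Thus $\psi$ respects the original lists on $\Gamma$, and the plain instance has $|\mathcal M|=1$.

Let $\alpha=1-\delta$. For large $q$, expected precision $\alpha$ on $Q$ yields at least $\alpha q^2/2$ correct nodes of $\Gamma$ in expectation. The argument in A2 is unaffected by adding a constant number of nodes to the network and to the output. It applies to $\Gamma$ with $\alpha/2$ in place of $\alpha$, and gives
$$t(\varepsilon)\ge c_1q/2\qquad\text{whenever}\qquad\varepsilon<c_1\alpha/(4q).$$
Choosing $q=\Theta(1/\varepsilon)$ proves (a).

*Proof of (b).* Routing along single edges gives $\kappa(K_s)\le2$. The lists constructed in A2 are independent sets, so every $s$-clique takes exactly one node from each. The lists can thus be dropped without changing $\mathcal M$. For any $t\ge2$, apply Theorem 2 with $s\ge2t/c_1$ and $\alpha=1-\delta$. ∎

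## References

Addario-Berry, L.; Broutin, N.; Devroye, L.; and Lugosi, G. 2010. On combinatorial testing problems. *Annals of Statistics* 38.

Alon, N.; Seymour, P.; and Thomas, R. 1990. A separator theorem for graphs with an excluded minor and its applications. In *STOC*.

Alon, N.; Yuster, R.; and Zwick, U. 1995. Color-coding. *JACM* 42.

Arias-Castro, E.; Candès, E. J.; and Durand, A. 2011. Detection of an anomalous cluster in a network. *Annals of Statistics* 39.

Blanc, G.; Koch, C.; Strassle, C.; and Tan, L.-Y. 2025. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Calabro, C.; Impagliazzo, R.; Kabanets, V.; and Paturi, R. 2008. The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *JCSS* 74.

Chen, F., and Zhou, B. 2016. A generalized matching pursuit approach for graph-structured sparsity. In *IJCAI*.

Chen, Y.; Grohe, M.; and Lin, B. 2017. The hardness of embedding grids and walls. In *WG*.

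Choi, I.; Patil, P.; and Rinaldo, A. 2026. On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

Dvořák, Z., and Norin, S. 2019. Treewidth of graphs with balanced separations. *JCTB* 137.

Feige, U.; Hajiaghayi, M.; and Lee, J. R. 2008. Improved approximation algorithms for minimum weight vertex separators. *SIAM J. Computing* 38.

Frederickson, G. N. 1987. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Computing* 16.

Gupta, M.; Gao, J.; Yan, X.; Cam, H.; and Han, J. 2014. Top-k interesting subgraph discovery in information networks. In *ICDE*.

Hegde, C.; Indyk, P.; and Schmidt, L. 2015. A nearly-linear time framework for graph-structured sparsity. In *ICML*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *JCSS* 63.

Karney, C. F. F. 2016. Sampling exactly from the normal distribution. *ACM TOMS* 42.

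Krishnamurthy, A. 2016. Minimax structured normal means inference. In *ISIT*. arXiv:1506.07902.

Lee, D. Z.; Pernice, F.; Rajaraman, A.; and Zadik, I. 2025. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Leighton, T., and Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *JACM* 46.

Lipton, R. J., and Tarjan, R. E. 1979. A separator theorem for planar graphs. *SIAM J. Applied Mathematics* 36.

Marx, D. 2010. Can you beat treewidth? *Theory of Computing* 6.

Mossel, E.; Niles-Weed, J.; Sun, N.; and Zadik, I. 2022. A second moment proof of the spread lemma. arXiv:2209.11347.

Russo, D., and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

Wu, N.; Chen, F.; Li, J.; Huai, J.; and Li, B. 2017. Query-driven discovery of anomalous subgraphs in attributed graphs. In *IJCAI*.

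Wu, N.; Wang, W.; Chen, F.; Li, J.; Li, B.; and Huai, J. 2019. Uncovering specific-shape graph anomalies in attributed graphs. In *AAAI*.
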